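\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{rmk}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Pdo}{P^{do}}

\title{A Direct Construction of Paradoxical Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confounded relation between categorical variables can become unconfounded when the cause is aggregated. A theorem of Zhu, Budhathoki, K\"ubler and Janzing states that this can happen for any aggregation maps and any prescribed implementation of the macro-interventions. We prove the theorem by writing down one model, in which the confounder affects the micro state of the cause but is independent of its aggregate. The verification takes a few lines and uses no linear algebra or auxiliary lemma. The model works for all implementations at once and under weaker cardinality assumptions. We also determine which joint distributions of cause and confounder permit the phenomenon.
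\end{abstract}

\noindent\textbf{Keywords:} Causal Aggregation, Confounding

\section{Introduction}

Decisions about sales, diet or schooling are usually phrased in terms of totals, and a total can be changed in many ways. \citet{zhu24} showed that even the presence of confounding depends on the level at which such a system is described. Their general result on paradoxical confounding (their Theorem~3.2) concerns a categorical cause $X$, effect $Y$ and confounder $Z$. It asserts that $(X,Y)$ and $(X,\bar Y)$ can both be confounded while the pair of aggregates $(\bar X,\bar Y)$ is not. This is the theorem we reprove.\footnote{Their Theorem~3.1, on unconfounded micro-models, already has a one-line proof. We recover it in Section~\ref{sec:prescribed}.} A proof has to meet two challenges.

\paragraph{Challenge 1. Confounding must vanish on one level and survive on the other.}
\citet{zhu24} express this through the kernels of three kinds of linear maps. They build a stochastic matrix with a suitable kernel in a separate lemma, using a case distinction, a splitting into positive and negative parts, and successive perturbations.

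\paragraph{Challenge 2. The aggregation and its implementation are given.}
Individual models with the desired behaviour were known earlier, notably the running example of \citet{chalupka15}. There the aggregate is chosen to suit the model. In the theorem, the model must suit arbitrary aggregation maps and arbitrary implementations.

\medskip
The contributions are as follows. 1) We meet both challenges with one model, which adapts the structure of that example to arbitrary maps. We make $Z$ independent of $\bar X$ and let $Y$ be a function of $(\bar X,Z)$. The implementation then plays no role, and there is no equation to solve (Theorem~\ref{thm:main}). 2) The original argument aims to handle a largely arbitrary distribution of $(X,Z)$, which is more than its theorem states. We obtain this extra generality in a sharp form by a second short construction (Theorem~\ref{thm:sharp}).

The proofs are in Appendix~\ref{app:proofs} and are independent of each other. The complete new proof of the theorem of \citet{zhu24} is Appendix~\ref{app:main}. Earlier work is discussed further in Appendix~\ref{app:related}.

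\section{Preliminaries: Micro-models and macro-interventions}

We use the setting of \citet{zhu24}. The variables $X,Y,Z$ take values in finite sets $\cX,\cY,\cZ$.

\begin{definition}[model, aggregation]
A \textbf{model} is a distribution $P(z)P(x|z)P(y|x,z)$, specified through these three factors, on the causal graph $X\to Y$, $X\leftarrow Z\to Y$. We call $P(Y|X,Z)$ its \textbf{mechanism}. The \textbf{aggregation maps} $\pi_X:\cX\to\bar\cX$ and $\pi_Y:\cY\to\bar\cY$ are surjective and non-injective, and $\bar X=\pi_X(X)$, $\bar Y=\pi_Y(Y)$. A \textbf{fibre} is a set $\pi_X^{-1}(\bar x)$.
\end{definition}

\begin{definition}[micro-realizations]
A \textbf{family of micro-realizations} $q$ assigns to each $\bar x\in\bar\cX$ a distribution $q_{\bar x}$ on its fibre. The macro-intervention $do(\bar x)$ draws $X$ from $q_{\bar x}$, independently of $Z$, and leaves $P(Z)$ and the mechanism unchanged. The family is \textbf{natural} for $P$ if $q_{\bar x}=P(X|\bar x)$ on every fibre. It is \textbf{nowhere natural} if $q_{\bar x}\neq P(X|\bar x)$ on every fibre with at least two states.
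\end{definition}

The interventional distributions are therefore
\begin{equation}\label{eq:do}
\Pdo(y|x)=\sum_z P(y|x,z)P(z),
\qquad
\Pdo(y|\bar x)=\sum_x \Pdo(y|x)\,q_{\bar x}(x),
\end{equation}
and those of $\bar Y$ are their images under $\pi_Y$.

\begin{definition}[paradoxical confounding]
A model $P$ with $P(x)>0$ for all $x$ is \textbf{paradoxical} for $q$ if
\begin{enumerate}
\item[(C1)] $P(Y|x)\neq\Pdo(Y|x)$ and $P(\bar Y|x)\neq\Pdo(\bar Y|x)$ for some $x\in\cX$;
\item[(C2)] $P(\bar Y|\bar x)=\Pdo(\bar Y|\bar x)$ for all $\bar x\in\bar\cX$.
\end{enumerate}
\end{definition}

Condition (C1) says that $(X,Y)$ and $(X,\bar Y)$ are confounded. Condition (C2) says that the micro-realizations are confounding-inhibiting.

\section{Aggregation can remove confounding}\label{sec:main}

We begin with a shop version of the example of \citet{chalupka15}.

\begin{example}
Let $Z\in\{0,1\}$ be a fair coin that indicates a holiday. A customer orders $n\in\{1,2\}$ items, independently of $Z$, and asks for gift wrapping exactly on holidays. The order $X$ consists of $n$ and the wrapping, and $\bar X=n$. Wrapping is free, but holidays carry a surcharge, so the total on the receipt is $\bar Y=n+Z$. Observing $X$ determines $\bar Y$, whereas setting $X$ leaves $\bar Y$ uniform on $\{n,n+1\}$. In contrast, observing $\bar X$ and setting $\bar X$ both leave $\bar Y$ uniform on $\{n,n+1\}$.
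\end{example}

One fibre with two states gives enough room to reproduce this behaviour.

\begin{theorem}[paradoxical confounding]\label{thm:main}
Let $\pi_X,\pi_Y$ be any aggregation maps, and suppose $|\bar\cY|\ge2$ and $|\cZ|\ge2$. For every strictly positive distribution $p$ on $\cX$ there is a model with $P(X)=p$ that is paradoxical for all families of micro-realizations simultaneously.

In particular, for every family $q$ there is a model that is paradoxical for $q$ and for which $q$ is nowhere natural.
\end{theorem}

The last sentence contains Theorem~3.2 of \citet{zhu24}, which assumes $|\bar\cX|<|\cX|$ and $|\bar\cY|<\min(|\cX|,|\cZ|)$. The first inequality says that $\pi_X$ is non-injective. Of the second we need only the consequence $|\cZ|\ge2$.

\begin{rmk}
Two conventions are implicit in the original statement, and both are forced. 1) If $|\bar\cY|=1$, then $\bar Y$ is constant and (C1) is impossible. 2) The original requirement $q_{\bar x}\neq P(X|\bar x)$ can only apply to fibres with at least two states, since a one-state fibre carries only one distribution.
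\end{rmk}

\paragraph{Interpretation.}
In the model we construct, the confounder has no influence on which fibre $X$ falls into. It only influences the position of $X$ inside one fibre, and aggregation discards that position. The outcome is arbitrary on the other fibres, so $\bar X$ can have a nonzero causal effect on $\bar Y$ whenever $|\bar\cX|\ge2$.

\section{Models with a prescribed cause and confounder}\label{sec:prescribed}

Suppose now that $P(X,Z)$ and $q$ are both given, so that only the mechanism is free and $Z$ may depend on $\bar X$. Define
\[
D(x,z)=P(x,z|\bar x)-q_{\bar x}(x)P(z),\qquad\text{where }\bar x=\pi_X(x).
\]
On each set $\pi_X^{-1}(\bar x)\times\cZ$ this is a difference of two distributions. Hence $|D|\le1$, and $D$ sums to zero on each such set. By \eqref{eq:do},
\begin{align}
P(\bar y|x)-\Pdo(\bar y|x)&=\sum_z P(\bar y|x,z)\,\bigl(P(z|x)-P(z)\bigr),\label{eq:micro}\\
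P(\bar y|\bar x)-\Pdo(\bar y|\bar x)&=\sum_{x\in\pi_X^{-1}(\bar x)}\sum_z P(\bar y|x,z)\,D(x,z).\label{eq:macro}
\end{align}
If $X$ and $Z$ are independent and $q$ is natural, then $D=0$ and (C2) holds. This is Theorem~3.1 of \citet{zhu24}. For the paradox we have an exact criterion.

\begin{theorem}[criterion for paradoxical confounding]\label{thm:sharp}
Let $|\bar\cY|\ge2$. Fix a family $q$ and a distribution $P(X,Z)$ with $P(x)>0$ for all $x$. Some mechanism makes the model paradoxical for $q$ if and only if some fibre contains states $a\neq b$ with
\begin{equation}\label{eq:criterion}
P(Z|a)\neq P(Z)\qquad\text{and}\qquad D(b,\cdot)\neq0.
\end{equation}
The mechanism can then be chosen strictly positive and dependent on both $x$ and $z$. The criterion holds whenever $X$ and $Z$ are dependent and $q_{\bar x}\neq P(X|\bar x)$ for all $\bar x$.
\end{theorem}

Thus the paradox also occurs in strictly positive models in which all three arrows are active. All it needs is one confounded state and a second state in the same fibre that can offset it.

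\section{Conclusion}

Paradoxical confounding of categorical variables has an elementary source: a variable can depend on $X$ and yet be independent of $\bar X$. Every non-injective aggregation admits such a variable. Using it as the confounder proves the theorem of \citet{zhu24} for all micro-realizations at once. When the confounder is prescribed and the paradox is possible at all, it is enough to alter a constant mechanism at two inputs.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Section~\ref{sec:main}}\label{app:main}

The idea is that on one fibre $Z$ reports whether $X$ is in a marked state, and on every other fibre it is a coin with the same odds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A=\pi_X^{-1}(\bar a)$ be a fibre with at least two states. Fix $a\in A$, $z_*\in\cZ$ and $\bar y_*\in\bar\cY$, and put $\theta=p(a)/p(A)\in(0,1)$. Let $\delta$ be the point mass at $z_*$, let $u$ be uniform on $\cZ\setminus\{z_*\}$, and let $r=\theta\delta+(1-\theta)u$. Define
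\[
P(X)=p,\qquad
P(Z|x)=\begin{cases}
\delta & x=a,\\
u & x\in A\setminus\{a\},\\
r & x\notin A,
\end{cases}
\qquad
Y=f(\pi_X(X),Z).
\]
Here $f:\bar\cX\times\cZ\to\cY$ is any function such that $\pi_Y(f(\bar a,z))=\bar y_*$ exactly when $z=z_*$. One exists because $\pi_Y$ is surjective and $|\bar\cY|\ge2$. The law of $(X,Z)$, like any joint law, factorizes as $P(z)P(x|z)$, so this is a model.

\emph{(C2).} Conditionally on each fibre, including $A$, the variable $Z$ has law $r$. Hence $r$ is its marginal law, which interventions preserve. So whether $\bar x$ is observed or set, by any micro-realization, $Y$ is distributed as $f(\bar x,Z)$ with $Z\sim r$.

\emph{(C1).} For every $x\in A$,
\[
P(\bar y_*|x)=P(z_*|x)\in\{0,1\},
\qquad\text{whereas}\qquad
\Pdo(\bar y_*|x)=r(z_*)=\theta\in(0,1).
\]
The two laws of $\bar Y$ differ, and hence so do the two laws of $Y$.

For the last assertion, choose a strictly positive distribution on each fibre, different from $q_{\bar x}$ if the fibre has at least two states. Take $p$ to be the average of these distributions.
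\end{proof}

\subsection{Section~\ref{sec:prescribed}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Sufficiency.} Choose $z_b$ with $D(b,z_b)\neq0$. Distinct distributions differ in at least two places, so there is $z_a\neq z_b$ with $P(z_a|a)\neq P(z_a)$. Put
\[
h(a,z_a)=D(b,z_b),\qquad h(b,z_b)=-D(a,z_a),\qquad h=0\text{ elsewhere}.
\]
Choose $y_0,y_1$ with $\pi_Y(y_0)\neq\pi_Y(y_1)$ and define
\[
P(y|x,z)=\frac1{|\cY|}+\frac{h(x,z)}{2|\cY|}\bigl(\mathbf 1[y=y_1]-\mathbf 1[y=y_0]\bigr).
\]
This is a strictly positive mechanism because $|h|\le1$. It depends on both arguments because $h(a,z_a)\neq0=h(a,z_b)=h(b,z_a)$.

In \eqref{eq:macro} the constant term contributes nothing, since $D$ sums to zero. The term with $h$ vanishes off the fibre of $a$. On that fibre it contributes a multiple of
\[
D(b,z_b)D(a,z_a)-D(a,z_a)D(b,z_b)=0.
\]
This gives (C2). At $x=a$ and $\bar y=\pi_Y(y_1)$, the difference \eqref{eq:micro} equals
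\[
\frac{D(b,z_b)\bigl(P(z_a|a)-P(z_a)\bigr)}{2|\cY|}\neq0.
\]
This gives (C1) for $\bar Y$, and hence for $Y$.

\emph{Necessity.} By (C1) there are $a$ and $\bar y$ for which \eqref{eq:micro} is nonzero, so $P(Z|a)\neq P(Z)$. Let $\bar a=\pi_X(a)$, and suppose that $D(b,\cdot)=0$ for all other $b$ in this fibre. Then $\sum_zD(a,z)=0$, that is, $q_{\bar a}(a)=P(a|\bar a)$. It follows that
\[
D(a,z)=P(a|\bar a)\bigl(P(z|a)-P(z)\bigr).
\]
So \eqref{eq:macro} at $\bar a$ is a positive multiple of \eqref{eq:micro} at $a$, contradicting (C2).

\emph{The last assertion.} Since $X$ and $Z$ are dependent, some $a$ has $P(Z|a)\neq P(Z)$. With $\bar a=\pi_X(a)$, the distributions $P(X|\bar a)$ and $q_{\bar a}$ differ in at least two places, hence at some $b\neq a$ in the fibre. Then $\sum_zD(b,z)=P(b|\bar a)-q_{\bar a}(b)\neq0$, and \eqref{eq:criterion} holds.
\end{proof}

\section{Related work in more detail}\label{app:related}

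\citet{zhu24} introduce the framework and state the theorem, and theirs is the only earlier argument for it that we know of (their Appendix~E.2 and Lemma~5). The identities \eqref{eq:micro} and \eqref{eq:macro} come from that argument, as does the device of shifting mass between two outcomes. We use these only for Theorem~\ref{thm:sharp}.

One step of their argument needs repair as written. It selects $x$ with $P(x|\bar x)\neq q_{\bar x}(x)$ and asks the stochastic matrix $P(\bar Y|x,Z)$ to send $D(x,\cdot)$ to zero. A stochastic matrix preserves the sum of the coordinates, and here that sum is $P(x|\bar x)-q_{\bar x}(x)\neq0$. The cancellation must therefore involve a second state of the fibre, as it does in Theorem~\ref{thm:sharp}. The proof of Theorem~\ref{thm:main} has no such step.

\citet[Figure~1]{chalupka15} give the closest earlier construction. A hidden coin places a vertical bar in an image, an independent coin places a horizontal bar, and the outcome depends on the first coin and the horizontal bar. If $\bar X$ indicates the horizontal bar, this model has both features we use: $Z$ is independent of $\bar X$, and the outcome depends on $X$ only through $\bar X$. What we add is that these features can be combined with micro-level confounding for every pair of aggregation maps and every strictly positive law of $X$, and that this alone proves the general theorem.

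Each feature is also familiar by itself. It is classical that a covariate independent of the treatment needs no adjustment \citep{pearl09}. An outcome that does not depend on the version of a treatment satisfies the treatment-variation irrelevance of \citet{vdw09}.

\citet{vdw13} define effects by drawing the version of a treatment from a prescribed distribution, which corresponds to a micro-realization. \citet{tsao26} study such distributions in linear instrumental variable models. Their proportional aggregation is a linear counterpart of an outcome that depends on $X$ only through $\bar X$. Both papers concern the identification of effects, whereas the theorem proved here concerns the existence of a model.

\end{document}
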